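\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\lf}{\ell_{\mathrm{f}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eDef}{\hfill$\Box$}

\begin{document}

\title{Residual Nets on the Turnpike:\\ Sharp A-Priori Depth Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faulwasser, Hempel and Streif showed that a residual net trained with a tracking
regularization reaches accuracy $\eps$ at a depth of order $\hat V/\eps^2$. The
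constant $\hat V$ comes from a reachability assumption and is estimated after
training. For $\tanh$ and similar activations we remove this assumption and
determine the optimal dependence on $\eps$ in classification. If the class
targets lie in a hyperplane, as one-hot targets do, then
$N_0+O(\eps^{-1}\log\eps^{-1})$ layers suffice. Here $N_0$ is known a priori, and
the second term does not depend on the samples. This rate is sharp, including the
logarithm. For every other finite set of targets the sharp rate is $\eps^{-2}$.
For the $\infty$-norm regularization and any fixed width of at least three, $N_0$
is of order $\sqrt D$ for $D$ polynomially separated samples, up to logarithms,
and this is optimal too.
\end{abstract}

\section{Introduction}
The layers of a residual net can be read as the time steps of a control system,
and its training as an Optimal Control Problem (OCP). If the objective penalizes
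the distance of the hidden states to their targets, optimal trajectories spend
most layers close to the targets. This turnpike behavior indicates how deep the
net has to be.

Faulwasser, Hempel and Streif \cite{FHS} made this quantitative. They assume that
some control drives the stage cost below $\beta\rho^k$ with $\rho<1$. Their main
result \cite[Thm.~4]{FHS} states that the optimally trained net has accuracy
$\eps$ once its depth satisfies
\begin{equation}\label{eq:FHS}
N\ge \frac{\hat V}{q\eps^2},\qquad \hat V=\frac{\beta}{1-\rho},
\end{equation}
where $q$ is the tracking weight. They fit $\beta$ and $\rho$ to an already
trained net, and they single out a-priori bounds as the main open problem.

The approach has since been extended to the cross-entropy loss \cite{PF} and to
early-exit nets \cite{PHFF}. These works also start from a reachability
assumption, which \cite{PHFF} verifies for fully connected ReLU ResNets. The bound
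in \cite{PHFF} is again the quotient of a total cost and a loss level. In
continuous time, Esteve-Yag\"ue, Geshkovski, Pighin and Zuazua
\cite{EGPZ1,EGPZ2} obtain exponential decay if the target can be reached by
controls whose norm is proportional to the distance. Theorem~\ref{thm:lower} below
shows that no such decay holds uniformly over the data in the setting of
\cite{FHS}.

A second line of research asks for the size of \emph{some} net that fits $D$
samples, see \cite{TG,CLLS,HZ} for the control viewpoint. At constant width, depth
$D^{2/3}$ suffices for sigmoidal feed-forward nets \cite{PLYS} and depth $\sqrt D$
for ReLU nets \cite{VYS,YY}, up to logarithms. These results do not bound the
value of the OCP in \cite{FHS}. There the layers are residual and have no outer
weights, and all weights and hidden states are charged in the objective.

The present paper derives depth bounds for the \emph{optimal} nets from the
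separation of the data alone. For the Euclidean cost behind \eqref{eq:FHS} and
width at least three, Theorem~\ref{thm:upper} gives the following depths, where
$\tilde O$ hides a squared logarithm.
\begin{center}
\begin{tabular}{l|l}
targets & sufficient depth\\ \hline
arbitrary & $\tilde O(D^{3/2}\eps^{-2})\phantom{\Big|}$\\
in a fixed finite set & $\tilde O(D^{3/2})+O(D\eps^{-2})$\\
in a fixed finite subset of a hyperplane &
$\tilde O(D^{3/2})+O(\eps^{-1}\log\eps^{-1})\phantom{\Big|}$
\end{tabular}
\end{center}
For width two, $D^{3/2}$ becomes $D^2$. The last case includes the example of
\cite{FHS}, and it improves \eqref{eq:FHS} almost quadratically in $\eps$.
Theorem~\ref{thm:lower} shows that both $\eps$-terms for finite target sets are
sharp in the worst case. For the $\infty$-norm cost, which \cite{FHS} proposes as
a way to avoid growth with $D$, we determine the worst-case depth jointly in $D$
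and $\eps$, up to logarithms of $D$.

Section~\ref{sec:prob} states the problem and collects elementary constructions.
Section~\ref{sec:results} contains the main results. Section~\ref{sec:example}
applies them to the two spiral task, and Section~\ref{sec:conc} lists what remains
open.

\section{Network Training as an Optimal Control Problem}\label{sec:prob}
As in \cite{FHS}, we consider nets of constant width $d\ge2$,
\begin{equation}\label{eq:sys}
x_{k+1}=x_k+\sigma(A_kx_k+b_k),\qquad x_k\in\R^d,
\end{equation}
with $\sigma$ applied entrywise. The vector $\bu_k$ collects the entries of $A_k$
and $b_k$, all of which we call weights. The same weights act on $D\ge2$ samples
$x^1,\dots,x^D$, and $\bx_k\in\R^{dD}$ denotes their stacked states. The loss
$\lf:\R^{dD}\to[0,\infty)$ is continuous and vanishes at a reference point
$\xb=(\bar x^1,\dots,\bar x^D)$. We call $\bar x^i$ the \emph{target} of $x^i$.

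\subsection{Problem Statement}
Fix $q,r>0$ and $p\in[2,\infty]$. We write $\|\cdot\|$ for the $p$-norm on
$\R^{dD}$ and $|\cdot|$ for the $p$-norm on $\R^d$. For $\gamma>0$, training means
solving
\begin{equation}\label{eq:OCP}
\min_{\bu_0,\dots,\bu_{N-1}}\ \sum_{k=0}^{N-1}\ell(\bx_k,\bu_k)+\gamma\lf(\bx_N),
\qquad \ell(\bx,\bu)\doteq q\|\bx-\xb\|^2+r\|\bu\|_2^2,
\end{equation}
subject to \eqref{eq:sys} and $\bx_0=(x^1,\dots,x^D)$. Global minimizers exist by
coercivity and are marked by a star. The bound \eqref{eq:FHS} concerns $p=2$. We
look for depths that guarantee
\begin{equation}\label{eq:goal}
\lf(\bx_N^\star)\le\omega(\eps)\doteq\max\{\lf(\bx):\|\bx-\xb\|\le\eps\}.
\end{equation}
If $\lf$ is Lipschitz on this ball with constant $L_{\lf}$, then \eqref{eq:goal}
gives $\lf(\bx_N^\star)\le L_{\lf}\eps$.\footnote{The loss estimate in \cite{FHS}
is displayed with an additional factor $1/\gamma$. We use $L_{\lf}\eps$, which is
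what the distance $\eps$ and the Lipschitz condition yield.} If $\lf$ is a
strictly increasing function of $\|\bx-\xb\|$, as the mean squared loss is for
$p=2$, then \eqref{eq:goal} is equivalent to $\|\bx_N^\star-\xb\|\le\eps$.

\begin{assumption}[Sigmoidal activation]\label{ass:sigma}
The function $\sigma$ is real analytic, odd and bounded, $\sigma'(0)=1$, and
$\sigma'$ is strictly decreasing on $[0,\infty)$. \eDef
\end{assumption}

Examples are $\tanh$ and $\arctan$. Some restriction is needed once reachability
is no longer assumed: with ReLU, no coordinate in \eqref{eq:sys} can ever
decrease.

\begin{assumption}[Separated data]\label{ass:data}
All samples and targets lie in $[-R,R]^d$, where $R\ge1$. For some
$\delta\in(0,1]$ we have $|x^i-x^j|\ge\delta$ whenever $\bar x^i\ne\bar x^j$. \eDef
\end{assumption}

Both assumptions hold throughout. Positive constants $c,C$, and those in
$O(\cdot)$, may change from line to line. They depend on $\sigma,d,R,p,q,r$ and,
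if one is specified, on a finite set $\Y\subset[-R,R]^d$ of possible targets. They
never depend on the samples or on $D,\delta,\eps,N$. We abbreviate
\[
\Theta\doteq D^{2/p},\qquad
M_D\doteq\begin{cases}\sqrt D,& d\ge3,\\ D,& d=2.\end{cases}
\]

\subsection{Preliminaries}
Assumption~\ref{ass:sigma} implies $0<\sigma'\le1$ and
\begin{equation}\label{eq:taylor}
|\sigma(s)-s|\le Cs^2,\qquad|\sigma'(s)-1|\le C|s|\qquad(s\in\R).
\end{equation}
Moreover, $s\sigma'(s)\le2(\sigma(s)-\sigma(s/2))\to0$ as $s\to\infty$.

A \emph{block} is a finite sequence of layers. Its \emph{cost} from a given state
is the sum of its stage costs. When we construct blocks, $x_j$ denotes the $j$th
coordinate of $x\in\R^d$. For affine $\phi$, the assignment
$x_j\leftarrow x_j\pm\sigma(\phi(x))$ is one layer. In particular, a constant $a$
can be added exactly to a coordinate by $O(1+|a|)$ layers with bounded weights. We
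write $[\,\cdot\,]\in\{0,1\}$ for the truth value of a condition.

The first lemma restores binary values by attracting fixed points, a device
familiar from sigmoidal computation \cite{KS}. We make the attraction quadratic,
so that very high precision takes few layers.

\begin{lemma}[Erasure and conditional translation]\label{lem:gate}
For each $S\ge1$ there is $C_S$ such that the following holds for
$\theta,\eta\in(0,1/4]$ and inputs $x\in[-S,S]^d$, with all weights and states
bounded by $C_S$.
\begin{itemize}
\item[(i)] A block of at most $C_S\log\log\frac1\eta$ layers maps a given
coordinate into $[-\eta,\eta]$ and keeps the others.
\item[(ii)] Let $|a|,|\tau|\le S$ and $l\notin\{i,j\}$, where $i=j$ is allowed. A
block of at most $C_S(\log\frac1\theta+\log\log\frac1\eta)$ layers adds
$a[x_i>\tau]$ to $x_j$ with error at most $\eta$, whenever $|x_i-\tau|\ge\theta$.
It leaves $x_l$ in $[-1,1]$ and keeps the remaining coordinates. \eDef
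\end{itemize}
\end{lemma}
\begin{proof}
The layer $E(s)=s-\sigma(s)$ is odd and increasing. For $s>0$ it satisfies
$0<E(s)<s$ and $E(s)\le Cs^2$. Hence its iterates tend to zero uniformly on
$[-S,S]$ and at a quadratic rate. This proves (i).

The function $\sigma(s)-2s\sigma'(s)$ is negative for small $s>0$ and positive for
large $s$. Let $s_*>0$ be a zero, and put
\[
c_*=s_*\sigma'(s_*),\qquad h(s)=\sigma\big(s/\sigma'(s_*)\big)-s .
\]
Then $h$ is odd and strictly concave on $[0,\infty)$, with $h(c_*)=c_*$ and
$h'(c_*)=0$. Since $-h$ is a layer, $h\circ h$ is a block. By concavity, $h$ is
increasing with $s<h(s)<c_*$ on $(0,c_*)$, and $h(s)\ge(1+c)s$ on $[0,c_*/2]$.
Also $|h(s)-c_*|\le C|s-c_*|^2$ on $[0,c_*]$. So for small $\theta',\eta'$, any
$s$ with $\theta'\le|s|\le c_*$ is within $\eta'$ of $c_*\operatorname{sign}s$
after $O(\log\frac1{\theta'}+\log\log\frac1{\eta'})$ iterations.

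Let $\kappa=c_*/(4S)$. Use (i) to achieve $|x_l|\le\sigma(\kappa\theta)/2$, and add
$\sigma(\kappa(x_i-\tau))$ to $x_l$. Now $x_l$ has the sign of $x_i-\tau$, and
$\sigma(\kappa\theta)/2\le|x_l|\le c_*$. Iterate $h\circ h$ on $x_l$ up to accuracy
$\eta'$. Put $n=\lceil S/\sigma(1)\rceil$ and choose $|b|\le1$ with
$\sigma(b)=a/n$. Then $n$ copies of the layer
\[
x_j\leftarrow x_j+\sigma\big(b(x_l+c_*)/(2c_*)\big)
\]
add $a[x_i>\tau]$ with error at most $n\eta'/(2c_*)$. Take $\eta'$ to be a small
multiple of $\eta$, and finally apply (i) to $x_l$.
\end{proof}

Next we store a binary string in one coordinate. The layer $s\mapsto s-\sigma(2s)$
changes sign on $(0,\infty)$. It therefore maps some compact interval
$I_+\subset(0,\infty)$ onto a neighborhood of zero. Put
\[
I_-=-I_+,\qquad R'=\max\{R,\max I_+\},\qquad I=[-R',R'],\qquad
Z=R'+2\sup\sigma+1 .
\]
Appending sufficiently many layers $s\mapsto s+\sigma(s)$ gives a fixed, odd,
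Lipschitz scalar block $g$ with $g(I_\pm)\supset I$. Taking preimages one at a
time, we obtain:
\begin{equation}\label{eq:word}
\parbox{0.82\textwidth}{for any signs $\varsigma_0,\dots,\varsigma_{n-1}$ there is
$w\in I$ such that $g^k(w)\in I_{\varsigma_k}$ for $k<n$ and $g^n(w)=0$.}
\end{equation}
The same map turns a single number into an arbitrary target.

\begin{lemma}[Decoding]\label{lem:dec}
There is a constant $C_1$ such that, for $\eta\in(0,1/2]$, some block of
$O(\log\frac1\eta)$ layers has the following property. For each $y\in[-R,R]^d$
there is $t(y)\in I$ such that every $x$ with $|x_1-t(y)|\le\eta^{C_1}$ and
$|x_2|,\dots,|x_d|\le Z$ is mapped to within $\eta$ of $y$. All weights and states
are $O(1)$. \eDef
\end{lemma}
\begin{proof}
Let $\kappa=(\min I_+)/Z<1$ and $\psi(z)=z-\sigma(\kappa z)$, so that $0<\psi'<1$.
A \emph{round} on coordinate $j\ge2$ is the block
\[
(x_1,x_j)\mapsto\big(g(x_1),\,\psi(x_j)+\sigma(x_1)\big).
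\]
Each $(t',z')\in I\times[-Z,Z]$ has a preimage in this rectangle. Indeed, for
$z'\ge0$ choose $t\in I_+$ with $g(t)=t'$. Then
\[
z'-\sigma(t)\in[-\sup\sigma,\,Z-\sigma(\kappa Z)]\subset\psi([-Z,Z]).
\]
The case $z'<0$ is symmetric.

Perform $n$ rounds on each of the coordinates $2,\dots,d$. Then $y$ is the end
point of a reference trajectory that lies in $I\times[-Z,Z]^{d-1}$ before and
after every round. Let $t(y)$ be the first coordinate of its initial point.

Suppose first that $x_1=t(y)$. Then the first coordinate of $x$ follows the
reference exactly. In each other coordinate the deviation starts at most at $2Z$
and never grows. Both values thus stay in $[-3Z,3Z]$, where $\psi'\le1-c$. The
final error is at most $C(1-c)^n\le\eta/2$ for some $n=O(\log\frac1\eta)$. All
initial segments of the block are $C^n$-Lipschitz. Hence, for large $C_1$, changing
$x_1$ by $\eta^{C_1}$ moves each state by at most $\eta/2$.
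\end{proof}

\section{A Multiscale Approach to the Choice of Depth}\label{sec:results}
The bound \eqref{eq:FHS} divides the cost of the entire trajectory by the smallest
error level $q\eps^2$. We instead charge each part of the cost to the error level
at which it arises. We then estimate these parts, first far from the targets and
then close to them.

\subsection{Turnpikes on Dyadic Scales}
The next result combines the counting argument of \cite{FHS} with repeated
comparison on subintervals, as in the bootstrap of \cite{EGPZ2}. Its proof uses
only that zero weights give the identity map.

\begin{proposition}[Multiscale turnpike bound]\label{prop:TP}
Let $\eps>0$, $J\ge0$ and $\eps_j=2^j\eps$. Put $\mathbf X_J=\{\bx_0\}$ and
$\mathbf X_j=\{\bx:\|\bx-\xb\|\le\eps_j\}$ for $j<J$. Suppose that, for
$0\le j\le J$, each state in $\mathbf X_j$ can be steered to within $\eps_j/2$ of
$\xb$ with at most $n_j$ layers and cost at most $c_j$. If
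\begin{equation}\label{eq:sum}
N>\sum_{j=0}^J\Big(n_j+\frac{8c_j}{q\eps_j^2}\Big),
\end{equation}
then every optimal solution of OCP \eqref{eq:OCP} satisfies \eqref{eq:goal}, for
any $\gamma>0$. \eDef
\end{proposition}
\begin{proof}
Suppose that $\lf(\bx_N^\star)>\omega(\eps)$, and let $a_k=\|\bx_k^\star-\xb\|$.
Then
\begin{equation}\label{eq:outside}
a_k>\eps\qquad\text{for all }k<N.
\end{equation}
Otherwise, let $l<N$ minimize $a_l$ and set all weights from layer $l$ on to zero.
No stage cost increases, and the loss drops to at most $\omega(\eps)$. This
contradicts optimality.

Put $s_j=16(c_0+\dots+c_j)/(3q\eps_j^2)$. Summing a geometric series gives
$\sum_js_j\le\frac{64}9\sum_jc_j/(q\eps_j^2)$, so $N>\sum_j(n_j+s_j)$. Starting
with $k_J=0$, we construct times $k_j\le\sum_{i>j}s_i$ with
$\bx^\star_{k_j}\in\mathbf X_j$.

Given $k_j$ with $j\ge0$, let $W=\sum_{k=k_j}^{N-1}\ell(\bx_k^\star,\bu_k^\star)$.
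There is room after $k_j$ to apply the blocks $j,j-1,\dots,0$, followed by zero
weights. This competitor ends within $\eps/2$ of $\xb$, so its loss is smaller than
$\lf(\bx_N^\star)$. Optimality and \eqref{eq:outside} give
\[
W\le c_0+\dots+c_j+(N-k_j)q\eps^2/4\le c_0+\dots+c_j+W/4 .
\]
Hence at most $s_j$ indices $k\in[k_j,N-1]$ have $a_k>\eps_j/2$. Since $k_j+s_j<N$,
some integer $k_{j-1}\in[k_j,k_j+s_j]$ has $a_{k_{j-1}}\le\eps_j/2$. For $j>0$ this
continues the construction. For $j=0$ it contradicts \eqref{eq:outside}.
\end{proof}

\subsection{Reachability from the Data}
We now construct the block that replaces the reachability assumption. Its plan is
due to Vardi, Yehudai and Shamir \cite{VYS}, who build on \cite{PLYS} and on bit
extraction \cite{BMM}: project the samples to a line, form $\sqrt D$ groups, and
read one long word per group. Our task is to carry this out with the layers
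\eqref{eq:sys}, in three coordinates, and with bounded weights and states.

\begin{proposition}[A-priori reachability]\label{prop:reach}
Let $\eta\in(0,1/2]$ and $\Lambda=\log\frac D{\delta\eta}$. There is a block of
$O(M_D\Lambda^2)$ layers that maps each sample to within $\eta$ of its target. All
its weights and all states of the samples are $O(1)$, so its cost is
$O(\Theta M_D\Lambda^2)$. \eDef
\end{proposition}
\begin{proof}
\emph{Step 1: keys.} Write $x=(x_1,x')$ and apply the layer
$x_1\leftarrow x_1+\sigma(\nu^\top x')$. We call the new first coordinate
$t\in[-Z,Z]$ the key of the sample. Draw $\nu$ uniformly from a Euclidean ball
about zero of small constant radius, at most one.

Let $F(\nu)$ be the difference of the keys of two samples $x,\tilde x$ with
different targets, and let $v=x'-\tilde x'$. If $|v|_2\le\delta/4$, then
$|x_1-\tilde x_1|\ge3\delta/4$ and $|F|\ge\delta/2$. Otherwise we use
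$\nabla F(\nu)=G(x')-G(\tilde x')$, where $G(z)=\sigma'(\nu^\top z)z$. For a small
radius, the Jacobian of $G$ is within $1/2$ of $\Id$ on $[-R,R]^{d-1}$. Hence
$v^\top\nabla F\ge|v|_2^2/2$, and $F$ has slope at least $\delta/8$ in the direction
of $v$. By Fubini's theorem, $|F|<\delta_1$ has probability $O(\delta_1/\delta)$. A
union bound over all pairs yields a $\nu$ for which keys with different targets are
at least $\delta_1=c\delta/D^2$ apart.

\emph{Step 2: a scalar program.} Let $\theta=2^{-B}$ be the largest power of two
with
\[
8D\theta\le\min\{\delta_1,\ \eta^{C_1},\ \min I_+\}.
\]
Then $B=O(\Lambda)$. Cut the sorted keys at every gap of length at least $4\theta$.
The resulting clusters have diameter at most $4(D-1)\theta<\delta_1$, so each has a
single target $y$. For each cluster choose $\tau\in\theta\mathbb Z$ between
$\theta$ and $2\theta$ below its smallest key. Then choose $a\in\theta\mathbb Z$
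with $|\tau+a-t(y)+3Z|\le\theta$, where $t(y)$ is from Lemma~\ref{lem:dec}. The
\emph{instruction} of the cluster is
\begin{equation}\label{eq:instr}
t\leftarrow t+a[t>\tau].
\end{equation}
Execute the instructions from the highest cluster to the lowest. A key is first
moved by its own instruction. It lands within $4D\theta$ of $t(y)-3Z$, which is at
least $1$ below all thresholds, and it is never moved again. Every test has margin
$|t-\tau|\ge\theta$. We fix a power of two $L>6Z$, so that $|t|,|\tau|,|a|<L$.

For $d=2$ we use this program of at most $D$ instructions and go to Step 4.

\emph{Step 3: a shorter program for $d\ge3$.} Let $m=\lceil\sqrt D\rceil$. Split the
clusters into at most $m$ consecutive groups of at most $m$ clusters. A sample
needs only the instructions of its own group. We pad each list to length $m$ by
repeating its last threshold with $a=0$. Instruction \eqref{eq:instr} is equivalent
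to the four assignments
\begin{equation}\label{eq:four}
\begin{aligned}
&\text{(1)}\ \ t\leftarrow t+(L-\tau)-L, &\qquad
&\text{(2)}\ \ t\leftarrow t+(L+a)[t>0],\\
&\text{(3)}\ \ t\leftarrow t-L[t>0], &
&\text{(4)}\ \ t\leftarrow t+(L+\tau)-L .
\end{aligned}
\end{equation}
Only the numbers $L-\tau$, $L+a$ and $L+\tau$ depend on the group. They are
multiples of $\theta$ in $(0,2L)$, and we write each with $B+\log_2(2L)$ binary
digits. Concatenate these digits over the instructions of group $j$. Let $w_j$ encode
this string as in \eqref{eq:word}, with $I_+$ standing for the digit one.

We use $w=x_2$ as a register. First set it to zero and add $w_1$, the word of the
lowest group. For each further group $j$, in ascending order, add
$(w_j-w_{j-1})[t>\tau_j]$, where $\tau_j$ is its lowest threshold. Now every sample
carries the word of its group.

Next execute \eqref{eq:four} $m$ times, adding the group-dependent numbers digit by
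digit. In (1) and (4), the digit of place value $2^l$ is processed by
$t\leftarrow t+2^l[w>0]$. In (2), where $|t|\le4L$, it is processed by
\[
t\leftarrow t-5L+5L[w>0],\qquad t\leftarrow t+2^l[t>0],\qquad
t\leftarrow t+5L-5L[w>0].
\]
This adds $2^l$ exactly if $w>0$ and $t>0$, and it changes nothing otherwise. In
particular, it preserves the sign of $t$ and the margin $|t|\ge\theta$. After each
digit we apply $w\leftarrow g(w)$.

The resulting sequence of $O(mB)$ operations is the same for all samples. All its
values are $O(1)$ and all its tests have margin at least $\theta$. It produces the
same final keys as Step 2, and it ends with $w=0$.

\emph{Step 4: realization by layers.} In either case we have a program of
$n=O(M_D\Lambda)$ operations. Constant translations and $g$ are realized exactly.
For the erasure and the conditional translations we use Lemma~\ref{lem:gate} with
margin $\theta/2$ and accuracy $\eta'$. The auxiliary coordinate is $x_2$ if $d=2$,
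and $x_3$ otherwise.

Let $L_g\ge2$ be a Lipschitz constant of $g$. While the deviation $e$ of the
registers from their ideal values is at most $\theta/2$, every test has its ideal
outcome. One operation then increases $e$ to at most $L_ge+\eta'$. By induction,
$\eta'=\theta L_g^{-n}/2$ keeps $e\le\theta/2$ throughout. Since
$\log\log\frac1{\eta'}=O(\Lambda)$, each operation takes $O(\Lambda)$ layers.

Finally add $3Z$ to $t$. Every key is now within $8D\theta\le\eta^{C_1}$ of $t(y)$,
and all other coordinates lie in $[-Z,Z]$. Lemma~\ref{lem:dec} completes the block.
\end{proof}

\subsection{Contraction near the Targets}
In classification, the targets belong to a finite set $\Y$, say with $K$ elements.
Near $\Y$ the error can be halved by a block that does not depend on the samples.

\begin{lemma}[Halving for arbitrary targets]\label{lem:half}
There are $\eps_0\in(0,1/2]$ and a block $\Psi$, both depending only on the fixed
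parameters, such that $|\Psi(x)-y|\le|x-y|/2$ for all $y\in\Y$ and
$|x-y|\le\eps_0$. \eDef
\end{lemma}
\begin{proof}
We first show that any $K$ distinct points can be mapped exactly to any $K$ distinct
points; see \cite{TG,CLLS} for related results. Let $\pi$ be a linear form that does
not involve $x_j$, and let $t_1,\dots,t_n$ be its distinct values on the points. The
shear $x_j\leftarrow x_j+\sigma(a\pi(x)+b)$ preserves $\pi$, and its inverse is the
shear with parameters $(-a,-b)$. So the displacements that such shears can produce
at $t_1,\dots,t_n$ form an additive subgroup of $\R^n$. This subgroup contains the
image of
\[
(b_1,\dots,b_n)\mapsto\Big(\sum_l\sigma\big(a(t_k-t_l)+b_l\big)\Big)_{k=1}^n .
\]
The Jacobian at zero tends to $\Id$ as $a\to\infty$. The subgroup thus has interior
points and equals $\R^n$.

Take $j=1$ and a form $\pi$ that separates the distinct projections
$(x_2,\dots,x_d)$. We can then make the first coordinates of the points distinct.
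Shears are invertible by layers, so we may assume the same for the destinations.
Now use $\pi=x_1$ to make the second coordinates distinct, $\pi=x_2$ to set the
first coordinates, and $\pi=x_1$ to set all others.

For each $y\in\Y$ in turn, apply the layer $x\mapsto x-\sigma(x-z)$, where $z$ is the
current image of $y$. This layer is injective, and its Jacobian vanishes at $z$.
Afterwards return the $K$ images to their original positions. The resulting smooth
map satisfies $\Psi(y)=y$ and $\Psi'(y)=0$ on $\Y$, which proves the claim.
\end{proof}

This block moves the targets themselves, so its cost does not shrink with the error.
If $\Y$ lies in a hyperplane, we can do much better. We slowly compress the normal
direction, apply a very small nonlinear shear, and slowly expand again. The expansion
magnifies the shear to unit size, while the targets hardly move. Computing at a small
scale and then rescaling slowly also appears in Boix-Adser\`a's study of
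infinite-depth ReLU ResNets \cite{BA}.

\begin{lemma}[Cheap halving for targets in a hyperplane]\label{lem:cheap}
Let $\Y$ lie in an affine hyperplane. There are $\eps_0,\mu_0\in(0,1/2]$ and $C$ with
the following property. For each $\mu\in(0,\mu_0]$ and each integer
$T\ge C\log\frac1\mu$, there is a block $\Psi$ of at most $CT$ layers with
\[
\sum_k\|\bu_k\|_2^2\le C\Big(\mu^2+\frac1T\log^2\frac1\mu\Big).
\]
For all $y\in\Y$ and $|x-y|\le\eps_0$, the trajectory of $x$ stays within
$C(|x-y|+\mu)$ of $y$, and $|\Psi(x)-y|\le|x-y|/2$. \eDef
\end{lemma}
\begin{proof}
In this proof $x=(x',x_d)$. After renumbering the coordinates, the hyperplane is
$\{s(x)=0\}$, where $s(x)-x_d$ is an affine function of $x'$. The projections $y'$ of
the targets are therefore distinct. Near $y\in\Y$ we use the coordinates
$\zeta=(\xi,s)=(x'-y',s(x))$, which are a fixed invertible linear function of $x-y$.

Call a matrix $Q$ \emph{realizable} if, for each $\alpha>0$, the lemma holds with its
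last inequality replaced by $|\Psi(\zeta)-Q\zeta|\le\alpha|\zeta|$. The constants may
depend on $Q$ and $\alpha$. Concatenating blocks shows that products of realizable
matrices are realizable. It suffices to realize $\Id/4$.

\emph{Step 1: maps that fix the hyperplane.} Let $w\in\R^d$. By \eqref{eq:taylor}, a
layer $x\mapsto x+\sigma(s(x)v)$ with suitable $v=O(1/T)$ acts as
\[
\zeta\mapsto\big(\Id+T^{-1}we_d^\top\big)\zeta+O(|\zeta|^2/T^2).
\]
It increases $|\zeta|$ by a factor of at most $1+C/T$. For $|\zeta|\le1$, a block of
$T$ such layers thus gives $\exp(we_d^\top)\zeta+O(|\zeta|/T)$. Its squared weights
sum to $O(1/T)$. Hence $\Id+\lambda e_ie_d^\top$ and
$\operatorname{diag}(1,\dots,1,e^\lambda)$ are realizable for all $i<d$ and
$\lambda\in\R$.

\emph{Step 2: a small nonlinear shear.} Fix $i<d$ and $\lambda\in\R$. Since $\sigma$
is analytic, odd and not a polynomial, there is an odd $m\ge2K$ with
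$\sigma^{(m)}(0)\ne0$. We construct a function $\varphi(x')$ such that, near every
$y\in\Y$,
\begin{equation}\label{eq:kick}
\varphi(x')=\mu^m\big(\lambda\xi_i+O(\mu|\xi|+|\xi|^2)\big).
\end{equation}
It will be a sum of $O(1)$ terms $\sigma(\phi(x'))$, where each $\phi$ is affine with
coefficients $O(\mu)$.

The $m$th finite difference of $\sigma$ is the analytic function
\[
H(z)=\sum_{l=0}^m(-1)^{m-l}\binom ml\sigma(lz)=\sigma^{(m)}(0)z^m+O(z^{m+1}).
\]
The polynomials in $x'$ of degree at most $m$ have a basis of powers $\phi_j^m$ of
affine functions. For $P=\sum_ja_j\phi_j^m$ define, using real odd roots,
\[
\varphi_P=\sum_jH\Big(\mu\big(a_j/\sigma^{(m)}(0)\big)^{1/m}\phi_j\Big).
\]
This sum has the required form, because $H$ has integer coefficients and $\sigma$ is
odd. It depends continuously on $P$. Moreover, $\mu^{-m}\varphi_P=P+O(\mu)$ in $C^2$
on bounded sets, uniformly for bounded $P$. For $z\in[-1,1]^{\Y}$ put
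\[
P_z(x')=\sum_{y\in\Y}\big(z_y+\lambda(x_i-y_i)\big)
\prod_{\tilde y\in\Y\setminus\{y\}}\frac{|x'-\tilde y'|_2^2}{|y'-\tilde y'|_2^2}.
\]
This polynomial has degree less than $2K$, with $P_z(y')=z_y$ and
$\nabla P_0(y')=\lambda e_i$. Thus $F(z)=(\mu^{-m}\varphi_{P_z}(y'))_{y\in\Y}$ is
continuous and equals $z+O(\mu)$. For small $\mu$, Brouwer's theorem gives a fixed
point of $z\mapsto z-F(z)$. There $F(z)=0$ and $z=O(\mu)$. The function
$\varphi=\varphi_{P_z}$ vanishes exactly at every $y'$, and
$\mu^{-m}\varphi=P_0+O(\mu)$ in $C^2$. Taylor's formula gives \eqref{eq:kick}.

\emph{Step 3: magnifying the shear.} Put $a=1-\mu^{m/T}$ and $a'=\mu^{-m/T}-1$. For
$T\ge2m\log\frac1\mu$ we have $a\le\frac mT\log\frac1\mu\le\frac12$ and $a'\le2a$. The
following three phases change only $x_d$, so $\xi$ stays constant. Let
$\zeta=(\xi,s_0)$ be small.

First apply $T$ layers $s\leftarrow s-\sigma(as)$. They satisfy
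\[
s_{k+1}=(1-a)s_k\big(1+O(a^2|s_k|)\big),\qquad|s_k|\le(1-a/2)^k|s_0|.
\]
Hence $\sum_ka^2|s_k|\le|s_0|$ and $s_T=\mu^ms_0(1+O(|s_0|))$.

Second, add $\varphi(x')$ to $x_d$. This takes $O(1)$ layers, whose weights and
displacements are $O(\mu)$. By \eqref{eq:kick}, the result is
\[
\hat s_0=\mu^m\big(s_0+\lambda\xi_i+O(\mu|\zeta|+|\zeta|^2)\big).
\]

Third, apply $T$ layers $s\leftarrow s+\sigma(a's)$. They satisfy
\[
\hat s_{k+1}=(1+a')\hat s_k\big(1+O(a'^2|\hat s_k|)\big),\qquad
|\hat s_k|\le(1+a')^k|\hat s_0|.
\]
Hence $\sum_{k<T}a'^2|\hat s_k|\le\mu^{-m}|\hat s_0|=O(|\zeta|)$, and
\[
\hat s_T=s_0+\lambda\xi_i+O(\mu|\zeta|+|\zeta|^2).
\]
In all three phases $|s|=O(|\zeta|+\mu)$, and the squared weights sum to
$O(Ta^2+\mu^2)$. Thus $\Id+\lambda e_de_i^\top$ is realizable.

\emph{Step 4: conclusion.} For distinct $i,j<d$, the matrix $\Id+\lambda e_ie_j^\top$
is the commutator of $\Id+\lambda e_ie_d^\top$ and $\Id+e_de_j^\top$. So all
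elementary shears are realizable, and with them all of $SL_d(\R)$. The diagonal
matrices of Step 1 then give every matrix of positive determinant, including $\Id/4$.
\end{proof}

\subsection{A-Priori Depth Bounds}

\begin{theorem}[Upper bounds on the required depth]\label{thm:upper}
Let Assumptions \ref{ass:sigma} and \ref{ass:data} hold. There is a constant $C$,
independent also of $\gamma$ and $\lf$, such that every optimal solution of OCP
\eqref{eq:OCP} with $\gamma>0$ and $N\ge\hat N(\eps)$ satisfies
$\lf(\bx_N^\star)\le\omega(\eps)$. Here $\hat N(\eps)$ is as follows, with
$N_0\doteq C\,\Theta M_D\log^2(2D/\delta)$.
\begin{itemize}
\item[(i)] For arbitrary targets and $0<\eps\le D^{1/p}$,
\[
\hat N(\eps)=\frac{C\,\Theta M_D}{\eps^2}\log^2\frac{2D}{\delta\eps}.
\]
\item[(ii)] For targets in a finite set $\Y$ and $0<\eps\le1/2$,
\[
\hat N(\eps)=N_0+\frac{C\,\Theta}{\eps^2}.
\]
\item[(iii)] For targets in a finite subset $\Y$ of an affine hyperplane and
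$0<\eps\le1/2$,
\[
\hat N(\eps)=N_0+\frac C\eps\log\frac1\eps .
\]
\end{itemize}
\eDef
\end{theorem}
\begin{proof}
For (i), apply Proposition~\ref{prop:TP} with $J=0$ and the block of
Proposition~\ref{prop:reach} for $\eta=\eps/(2D^{1/p})$. Note that
$\Theta/\eps^2\ge1$ and $\Lambda\le2\log\frac{2D}{\delta\eps}$.

For (ii) and (iii), take $\eps_0$ from Lemma~\ref{lem:half} and
Lemma~\ref{lem:cheap}, respectively. Let $J\ge0$ be minimal with $2^J\eps>\eps_0$. At
level $J$ use Proposition~\ref{prop:reach} with $\eta=\eps_0/(2D^{1/p})$. Its term in
\eqref{eq:sum} is less than $N_0$. At a level $j<J$, write
$\varrho=2^j\eps\le\eps_0$. Every sample of a state in $\mathbf X_j$ is within
$\eps_0$ of its target, so the block of the respective lemma halves $\|\bx-\xb\|$.

In case (ii) we have $n_j=O(1)$ and $c_j=O(\Theta)$. The term of level $j$ in
\eqref{eq:sum} is $O(\Theta/\varrho^2)$, and these terms sum to $O(\Theta/\eps^2)$.

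In case (iii) choose $\mu=\mu_0\eps/D$ and
$T=\lceil C\varrho^{-1}\log\frac1\mu\rceil$. Along the block,
$\|\bx-\xb\|\le C(\varrho+D^{1/p}\mu)=O(\varrho)$. Therefore
\[
c_j=O\Big(T\varrho^2+\frac1T\log^2\frac1\mu\Big)=O\Big(\varrho\log\frac1\mu\Big).
\]
The term of level $j$ is $O(\varrho^{-1}\log\frac1\mu)$, and these terms sum to
$O(\eps^{-1}\log\frac D\eps)$. If $D\le\eps^{-2}$, this is
$O(\eps^{-1}\log\frac1\eps)$. Otherwise it is $O(\sqrt D\log D)$, which is absorbed by
$N_0$.
\end{proof}

If the reachability constants of \cite{FHS} are known for a particular data set, they
can replace $N_0$. They then enter additively and no longer multiply the $\eps$-term.

\begin{corollary}[Improvement under exponential reachability]\label{cor:V}
In case (iii), suppose that some trajectory from $\bx_0$ satisfies
$\ell(\bx_k,\bu_k)\le\beta\rho^k$ for all $k$, with $\rho\in[0,1)$. Then one may take
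\[
\hat N(\eps)=C\Big(\hat V+\frac1\eps\log\frac D\eps\Big),\qquad
\hat V=\frac\beta{1-\rho}.
\]
\eDef
\end{corollary}
\begin{proof}
With $\eps_0$ from Lemma~\ref{lem:cheap}, this trajectory comes within $\eps_0/2$ of
$\xb$ after at most $4\hat V/(q\eps_0^2)$ layers, at cost at most $\hat V$. Use this
initial segment at level $J$ in the preceding proof.
\end{proof}

\subsection{Sharpness in the Accuracy and in the Number of Samples}
Fix a finite set $\Y$ with at least two elements. Fix also the terminal cost
$\gamma\lf(\bx)=q_{\mathrm f}\|\bx-\xb\|^2$ with $q_{\mathrm f}>0$, on which the
constants may now depend. Call a data set \emph{admissible} if it has $D$ samples,
has its targets in $\Y$, and satisfies Assumption~\ref{ass:data} with $\delta=1/D$.
Let $N^\star(D,\eps)$ be the least $n$ such that $\|\bx_N^\star-\xb\|\le\eps$ for all
$N\ge n$, all admissible data sets and all optimal solutions.

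\begin{theorem}[Lower bounds on the required depth]\label{thm:lower}
There are $c,D_0>0$ such that the following holds for $D\ge D_0$.
\begin{itemize}
\item[(i)] If $\eps\le cD^{1/p}$, then $N^\star(D,\eps)\ge c\sqrt{D/\log D}$.
Moreover, for some admissible data set every infinite control sequence has cost at
least $c\,\Theta\sqrt{D/\log D}$.
\item[(ii)] If $\eps\le c$ and $\Y$ lies in no hyperplane, then
$N^\star(D,\eps)\ge c\,\Theta/\eps^2$.
\item[(iii)] If $\eps\le c$, then $N^\star(D,\eps)\ge c\,\eps^{-1}\log\eps^{-1}$. \eDef
\end{itemize}
\end{theorem}
\begin{proof}
Comparison with zero weights bounds the optimal value of \eqref{eq:OCP} by
\begin{equation}\label{eq:idle}
(qN+q_{\mathrm f})\|\bx_0-\xb\|^2 .
\end{equation}

\emph{Part (i).} We use a standard covering argument. Take $x^i=(i/D)e_1$, two targets
$y^0\ne y^1$ with difference $v$, and $n=\lfloor\kappa\sqrt{D/\log D}\rfloor$ for a
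small constant $\kappa$. Consider all nets of depth $n$ with weights in $[-D^2,D^2]$.
Shallower nets are included by padding with zeros. Their states are $O(D)$, so each
layer is $O(D^2)$-Lipschitz in the state and in the weights. Rounding the weights to a
grid of mesh $D^{-Cn}$ thus changes each output by at most $|v|/4$. There are at most
$D^{Cn^2}$ rounded nets, and each of them labels the samples by the nearer of $y^0$
and $y^1$.

By Hoeffding's inequality, a random labeling differs from a given one in at most $D/4$
places with probability at most $e^{-D/8}$. For small $\kappa$, some choice of targets
therefore differs from the labeling of every rounded net in more than $D/4$ places.
For these targets, each of the nets considered has
\[
\|\bx_k-\xb\|\ge(D/4)^{1/p}|v|/4\qquad(0\le k\le n).
\]
By \eqref{eq:idle}, optimal nets of depth $n$ have cost $O(D^{3/2})$, so they are among
these nets. This proves the first claim. Any control sequence either obeys the
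displayed bound or has a weight of modulus above $D^2$. Its cost is thus at least
$\min\{c\,\Theta n,rD^4\}$, which proves the second claim.

\emph{The data for (ii) and (iii).} Choose affinely independent points
$y^0,\dots,y^n\in\Y$, with $n=d$ in (ii) and $n=1$ in (iii). Put $v=y^1-y^0$. Place
$D-1$ samples exactly on their targets, spread as evenly as possible over
$y^0,\dots,y^n$. Place the last sample at $y^1-hv$, with target $y^1$. Here $h$ is a
constant multiple of $\eps$, specified below. For small $\eps$ and large $D$ these data
are admissible, and $\|\bx_0-\xb\|=O(\eps)$.

Fix an optimal solution. Let $y_k^j$ be the trajectory starting at $y^j$, and let $z_k$
be that of the last sample. Put $\xi_k=(y_k^1-z_k)/h$, so that $\xi_0=v$. Accuracy
$\eps$ requires
\begin{equation}\label{eq:need}
|\xi_N|\le2\eps/h .
\end{equation}
For bounded states $x,\tilde x$, the mean value theorem and \eqref{eq:taylor} show that
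a layer maps their difference to
\begin{equation}\label{eq:diff}
(\Id+A_k)(x-\tilde x)+O\big(\|\bu_k\|_2^2\,|x-\tilde x|\big).
\end{equation}

\emph{Part (ii).} Let $N=\lfloor\kappa\Theta/\eps^2\rfloor$ for a small constant
$\kappa$. Let $Y_k$ be the matrix with columns $y_k^j-y_k^0$, $1\le j\le d$. Choose
$m_0>0$ such that $|Y_0\chi|\ge2m_0|\chi|$ for all $\chi$, and put $h=6\eps/m_0$. Each
trajectory $y_k^j$ carries at least $cD$ samples, so \eqref{eq:idle} gives
\[
\sum_{k=0}^N\max_j|y_k^j-y^j|^2=O(N\eps^2/\Theta)=O(\kappa).
\]
For small $\kappa$ it follows that $|Y_k\chi|\ge m_0|\chi|$ for all $k$. It also follows
that the increments $y_{k+1}^j-y_k^j=\sigma(A_ky_k^j+b_k)$ are small. As $\sigma$ is
increasing with $\sigma'(0)=1$, we get
$|A_ky_k^j+b_k|\le2|y_{k+1}^j-y_k^j|$. An affine map is controlled by its values at
$d+1$ uniformly affinely independent points. Hence $\sum_k\|\bu_k\|_2^2=O(\kappa)$.

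Let $\chi_k=Y_k^{-1}\xi_k$, so that $\chi_0=e_1$. While $|\chi_k|\le2$, the state $z_k$
is bounded. Applying \eqref{eq:diff} to $\xi_k$ and to the columns of $Y_k$ gives
\[
\xi_{k+1}=(\Id+A_k)Y_k\chi_k+O(\|\bu_k\|_2^2)=Y_{k+1}\chi_k+O(\|\bu_k\|_2^2).
\]
Thus $|\chi_{k+1}-\chi_k|=O(\|\bu_k\|_2^2)$. For small $\kappa$, induction yields
$|\chi_k-e_1|\le1/2$ for all $k\le N$. Consequently $|\xi_N|\ge m_0/2=3\eps/h$, which
violates \eqref{eq:need}.

\emph{Part (iii).} Let $h=8\eps/|v|$ and
$N=\lfloor\kappa\eps^{-1}\log\eps^{-1}\rfloor$. By \eqref{eq:idle}, the optimal value is
$O(N\eps^2)$, which tends to zero with $\eps$. So all states and weights are bounded.
Using the Cauchy--Schwarz inequality for the second sum, we have
\[
\sum_k\|\bu_k\|_2^2=O(N\eps^2),\qquad\sum_k\|\bu_k\|_2=O(N\eps).
\]
Let $\zeta_k=\xi_k-(y_k^1-y_k^0)$. Then $\zeta_0=0$, and \eqref{eq:diff} gives
\[
|\zeta_{k+1}|\le(1+C\|\bu_k\|_2)|\zeta_k|+C\|\bu_k\|_2^2 .
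\]
For small $\kappa$ we obtain
\[
|\zeta_N|\le CN\eps^2e^{CN\eps}\le C\eps^{1/2}\log\eps^{-1},
\]
which tends to zero with $\eps$. However, accuracy $\eps$ requires both
$|y_N^1-y_N^0|\ge|v|-2\eps$ and, by \eqref{eq:need}, $|\xi_N|\le|v|/4$. Together these
give $|\zeta_N|\ge|v|/2$ for small $\eps$. So accuracy $\eps$ is not reached at depth $N$.
\end{proof}

For $p=2$, part (i) shows that $\hat V$ in \eqref{eq:FHS} is at least
$cD^{3/2}/\sqrt{\log D}$ for some admissible data. Hence, for $d\ge3$, no a-priori
estimate of $\beta$ and $\rho$ in terms of $D$ and $\delta=1/D$ could improve on
Theorem~\ref{thm:upper}(i) by more than logarithms. Putting the two theorems side by
side gives the following.

\begin{corollary}[Sharp depth laws]\label{cor:sharp}
Let $\Phi(\eps)=\eps^{-1}\log\eps^{-1}$ if $\Y$ lies in a hyperplane, and
$\Phi(\eps)=\Theta/\eps^2$ otherwise. Let $D$ be sufficiently large.
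\begin{itemize}
\item[(i)] For every $p$, every $d\ge2$ and $\eps\le D^{-3}$, we have
$c\,\Phi(\eps)\le N^\star(D,\eps)\le C\,\Phi(\eps)$.
\item[(ii)] For $p=\infty$, $d\ge3$ and all $\eps\le c$,
\[
c\Big(\sqrt{D/\log D}+\Phi(\eps)\Big)\le N^\star(D,\eps)\le
C\Big(\sqrt D\log^2D+\Phi(\eps)\Big).
\]
\item[(iii)] For $p=2$, $d\ge3$ and a fixed small mean squared error $\eps^2/D$, on
which $C$ may depend, we have
$c\sqrt{D/\log D}\le N^\star(D,\eps)\le C\sqrt D\log^2D$. \eDef
\end{itemize}
\end{corollary}

In particular, the $\infty$-norm does not make the worst-case depth independent of the
number of samples. It reduces the dependence to an additive term of order $\sqrt D$.

\section{Example -- Two Spirals Revisited}\label{sec:example}
The experiment in \cite{FHS} uses $d=2$, $\sigma=\tanh$, $p=2$ and the targets
$(\pm1,0)^\top$. Its mean squared loss with $\gamma=100D$ corresponds to
$q_{\mathrm f}=100$. Since $\hat V\ge q\|\bx_0-\xb\|^2$, the bound \eqref{eq:FHS} is of
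order at least $D/\eps^2$ for the spirals, however $\beta$ and $\rho$ are estimated.

The two targets lie on a line. If $\delta\le1$ is a lower bound for the distance between
the classes, Theorem~\ref{thm:upper}(iii) gives $\|\bx_N^\star-\xb\|\le\eps$ for
\[
N\ge CD^2\log^2\frac{2D}\delta+\frac C\eps\log\frac1\eps .
\]
The first term is a worst-case estimate that ignores the spiral structure.
Corollary~\ref{cor:V} applies instead whenever $\hat V$ is available. Already for
$\eps=1/2$, rounding to the nearer target classifies every training sample correctly.

Now add a third class with target $(0,1)^\top$. The targets no longer lie on a line, and
the worst-case rate becomes $D/\eps^2$. Appending one zero coordinate to all samples and
targets restores the rate $\eps^{-1}\log\eps^{-1}$. The resulting design rule is to
choose the width larger than the affine dimension of the targets. One-hot targets satisfy
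it automatically, since their entries sum to one.

\section{Discussion and Open Problems}\label{sec:conc}
For sigmoidal residual nets, separation of the data is enough to bound the depth before
training. In classification, the worst-case dependence on the accuracy is either
$\eps^{-1}\log\eps^{-1}$ or $\eps^{-2}$, and the affine hull of the targets decides
which.

Two gaps remain in the dependence on $D$. For $p=2$, $d\ge3$ and $\eps$ of order one, we
only locate the depth between $\sqrt D$ and $D^{3/2}$, up to logarithms. For $d=2$, we do
not know whether $M_D$ can be lowered to $\sqrt D$. In addition, the data in
Theorem~\ref{thm:lower}(ii) and (iii) depend on $\eps$, so a fixed data set may allow a
faster rate.

Like \eqref{eq:FHS}, all our bounds concern global minimizers. We have not evaluated the
constants, and the block of Proposition~\ref{prop:reach} uses bounded weights of high
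precision. It is open which of these rates persist for finite-precision weights and for
the solutions found by gradient methods.

\end{document}
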